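# Screening Before Combining Regression Models: What Can Repeated Splitting Repair?

Claude

*Autonomous unpublished manuscript*

**Abstract**

The ARMS method of Yuan and Yang (2005) keeps the top $m$ of $K$ regression models on one half of the data, weights them on the other half, and averages the weights over $N$ random splits. We study its regret relative to the best fitted model as $n\to\infty$, with Gaussian errors, bounded functions and a fixed number of possibly misspecified models of bounded dimension. Call it a failure when the regret exceeds a threshold that is large compared with $(\log n)^2/n$ and small compared with $n^{-1/2}$. For $K\ge3$ and no screening, the worst-case failure probability converges to exactly $2/(N+1)$. The same holds for $m=1$. For every intermediate $m$ it stays above $1/2$, and it tends to $1/2$ as $N$ grows. Thus screening can cancel the protection that repeated splitting gives against a wrong selection. Screening also has a cost in expectation. For families of fixed candidates at mutual distance of order $n^{-1/2}$, with $m=\lfloor\sqrt K\rfloor$, $N\ge2$ and a large enough bound on the regression function, the worst limiting expected regret is $(\log K)^{2-o(1)}/n$. The minimax rate is $(\log K)/n$.

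KEY WORDS: Adaptive regression by mixing; Data splitting; Gaussian noise stability; Lower bound; Model combining; Model screening.

## 1 Introduction

When several regression models fit about equally well, a selection rule often picks the wrong one. Among $K$ fixed candidates, the worst-case price is of order $\sqrt{(\log K)/n}$ in squared $L_2$ risk. Suitable combining lowers it to $(\log K)/n$, which is the minimax rate (Tsybakov (2003), Juditsky, Rigollet and Tsybakov (2008)).

Yang (2001, 2003) introduced the combining method ARM, which fits the models on half of the sample and weights them by their likelihood on the other half. Yuan and Yang (2005) added screening by AIC and BIC and named the result ARMS. In their risk bound, screening replaces $\log K$ by the logarithm of the list size and adds a term for the chance of discarding the best model. The bound has leading constant at least 2, so it cannot separate the two rates above when all models are misspecified. It also concerns a variant with one split and sequentially averaged weights. The algorithm that they run uses the final weights, averaged over $N=100$ splits, with $m=40$.

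Much is now known about weights computed from a single sample. Audibert (2007) showed that sequentially averaged exponential weights are suboptimal in probability. Dai, Rigollet and Zhang (2012) and Lecué and Mendelson (2013) showed that the final weights are suboptimal with constant probability. Høgsgaard, Rebeschini and Wegel (2026a) proved that the final weights are nevertheless optimal in expectation, for bounded responses and a high enough fixed temperature. For bounded responses, optimality in probability is attained by other methods (Audibert (2007), Lecué and Rigollet (2014)). Some of these screen by a carefully chosen threshold (Lecué and Mendelson (2009), Gaïffas and Lecué (2011)), although such pruning cannot be optimal at all confidence levels at once (Høgsgaard, Rebeschini and Wegel (2026b)).

These lower bounds do not cover an average over splits. General guarantees for such averages are obtained from the single-split guarantee by convexity, and do not improve with $N$ (Rigollet and Tsybakov (2007), Maillard, Arlot and Lerasle (2021)). Gains from averaging have been computed in particular problems (Bühlmann and Yu (2002), Maillard (2020)). To our knowledge, the following questions have not been answered.

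1. How reliable does averaging over $N$ splits make ARM in the worst case?
2. Does this reliability survive the screening step?
3. Does ARMS attain the rate $(\log K)/n$ at least in expectation, given enough splits?

We answer them for fixed $K$ and $n\to\infty$, under the Gaussian and boundedness assumptions of Section 2. For the first question, the worst-case probability of missing the rate $1/n$ is exactly $2/(N+1)$ when $K\ge3$. The answer to the second is no: for $2\le m<K$, a regret of order $n^{-1/2}$ can occur with probability arbitrarily close to $1/2$, even if all splits are used. The answer to the third is also no when $m$ is a small power of $K$ and the bound on the regression function is large enough. Within a class of local problems, we determine the loss up to iterated logarithms.

Section 2 fixes notation. Section 3 treats the probability of failure and Section 4 the expected regret. Section 5 summarizes, and Section 6 holds the proofs.

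## 2 Problem setup

We observe $n=2h$ independent copies of $(X,Y)$, where
$$Y=f(X)+\epsilon$$
and $\epsilon\sim N(0,1)$ is independent of $X$. The procedure does not know the error variance. The norm of $L_2(P_X)$ is $\|\cdot\|$, the Euclidean norm is $|\cdot|$, and $\Phi$ is the standard normal distribution function.

Model $j$, for $1\le j\le K$, is the set $u_j+\mathrm{span}\{\varphi_{j,1},\dots,\varphi_{j,p_j}\}$. Here $0\le p_j\le p$, and the basis of each model is orthonormal in $L_2(P_X)$. The known offset $u_j$ allows fixed candidate functions; it is zero in all examples of Section 3. Fix $p\ge2$ and $B\ge4$. Let $\mathcal P_K$ be the class of all such problems, with arbitrary $P_X$, in which $f$, the $u_j$ and the $\varphi_{j,l}$ are bounded by $B$.

For one split into a training half and a validation half, ARMS proceeds as follows.

- *Fitting.* Fit each model by least squares on the training half, and put $\hat\sigma_j^2=\mathrm{RSS}_j/(h-p_j)$.
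- *Screening.* Rank the models by $h\log \mathrm{RSS}_j+2p_j$ and by $h\log \mathrm{RSS}_j+p_j\log h$. The list $\Gamma_s$ is the union of the top $m$ models in the two rankings.
- *Weighting.* Let $D_j$ be the sum of squared prediction errors on the validation half. Give $j\in\Gamma_s$ a weight $W_j$ proportional to $w_j=\hat\sigma_j^{-h}\exp\{-D_j/(2\hat\sigma_j^2)\}$, and give the other models weight zero.

Let $\hat W_j$ be the average weight over $N$ splits, which are independent and uniformly random unless stated otherwise. The estimator is $\hat f=\sum_j\hat W_j\hat f_j$. The fits $\hat f_j$ may use either the first training half or the whole sample, and our results hold for both choices. Taking $m=K$ gives ARM without screening.

**Definition 1.** The *regret* is $\mathrm{Reg}=\|\hat f-f\|^2-\min_j\|\hat f_j-f\|^2$.

We use the standard identity
$$\mathrm{Reg}=\sum_j\hat W_j\Big(\|\hat f_j-f\|^2-\min_k\|\hat f_k-f\|^2\Big)-\frac12\sum_{j,k}\hat W_j\hat W_k\|\hat f_j-\hat f_k\|^2. \tag{1}$$
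The last term is the gain from combining. Within one split the weights concentrate on nearly identical fits, so a substantial gain arises only when the splits disagree.

## 3 How often does ARMS fail?

### 3.1 An example in subset regression

Let $X_0,X_1,\dots$ be finitely many independent predictors, uniform on $[-\sqrt3,\sqrt3]$, and let
$$Y=(1+t)X_0+X_1+\epsilon,\qquad t>0. \tag{2}$$
Consider a fixed family of subset models, none of which contains both $X_0$ and $X_1$. A model is of *type 0* if it contains $X_0$ and of *type 1* if it contains $X_1$. Type 0 is slightly better.

**Theorem 1.** *Let $m\ge2$. Suppose that the family has at least $m$ models of type 1 and between $1$ and $m-1$ models of type 0. Let $t=a/\sqrt n$ with $a>0$. For any number $N_n\ge1$ of half splits chosen independently of the data,*
$$\liminf_{n\to\infty}P\big(\mathrm{Reg}\ge a/\sqrt n\big)\ \ge\ \Phi\big(-a\sqrt{5/12}\big).$$

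If type 1 fits the whole sample better, then in every split it fits at least one half better. When that is the training half, type 1 fills the list. When it is the validation half, type 1 takes the weight. So all splits repeat the mistake of full-sample selection.

For $m=40$, take the model $\{X_0\}$ and the 64 subsets of $\{X_1,\dots,X_7\}$ that contain $X_1$. With $a=0.1$ the limiting probability exceeds $0.47$. By the next theorem, it is below $0.02$ if $N=100$ and screening is omitted.

### 3.2 The worst case

For a threshold $r_n$, define
$$\delta_n(m,N)=\sup_{\mathcal P_K}P(\mathrm{Reg}>r_n).$$

**Theorem 2.** *Fix $K\ge3$ and $N\ge1$. Assume that $\sqrt n\,r_n\to0$ and $nr_n/(\log n)^2\to\infty$.*

*(i) If $m=K$ or $m=1$, then*
$$\lim_{n\to\infty}\delta_n(m,N)=\frac2{N+1}.$$
*For $m=K$, the second assumption can be weakened to $nr_n\to\infty$.*

*(ii) If $2\le m\le K-1$, then*
$$\frac12+\frac1{2(N+1)}\le\liminf_{n\to\infty}\delta_n(m,N)\le\limsup_{n\to\infty}\delta_n(m,N)\le\frac12+\varepsilon_K(N),$$
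*where $\varepsilon_K(N)$ depends only on $K$ and $N$, and tends to zero as $N\to\infty$.*

The constant in (i) does not depend on $K$, $p$ or $B$. For example, unscreened ARM needs exactly 39 splits to bring the limiting failure probability down to 5%.

The lower bound in (i) rests on the uniform limit law of a bagged indicator, which is familiar from Bühlmann and Yu (2002). The upper bound must cover models at many different distances from one another. We reduce it to the probability that correlated Gaussian vectors all fall in one cell of a partition, and apply an inequality of Isaksson and Mossel (2012) that extends Borell (1985).

A more careful choice of half splits can gain at most a factor of two.

**Proposition 1.** *In Theorem 2(i) with $m=K$, replace the random splits by any $N$ half splits chosen independently of the data. Then $\liminf_n\delta_n(K,N)\ge1/N$.*

## 4 The cost of screening in expectation

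Regret can be negative, so Theorem 1 does not bound its mean from below. For that we need an example in which the splits nearly agree for almost every sample.

**Definition 2.** Fix $P_X$ and $f$ with $|f|\le B$. Fix bounded functions $v_j,\tilde v_j$, $1\le j\le K$, with the $v_j$ distinct in $L_2(P_X)$ and orthogonal to $f$. The associated *local family* has $p_j=0$ and
$$u_j=h^{-1/2}v_j+h^{-1}\tilde v_j .$$
Its limiting regret is $\mathcal R(m,N)=\lim_{n\to\infty}h\,E\,\mathrm{Reg}$.

The limit exists by Section 6.5. These families belong to $\mathcal P_K$ for large $n$. A minimax-rate optimal method has limiting regret at most a multiple of $\log K$ on all of them, with a constant depending only on $B$.

**Theorem 3.** *(i) There is an absolute constant $B_0$ with the following property. If $B\ge B_0$, $m\ge m_0(B)$ and $K\ge m^2$, then some local family satisfies*
$$\mathcal R(m,N)\ge\Big(\frac{\log m}{\log\log m}\Big)^2\quad\text{for all }N\ge1.$$
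*For the same family without screening, $\mathcal R(K,N)<0$ for all $N\ge2$.*

*(ii) For every local family with $K\ge2$, every $1\le m\le K$ and every $N\ge2$,*
$$\mathcal R(m,N)\le C_B\log(2m)\log K,$$
*where $C_B$ depends only on $B$.*

For $m=\lfloor\sqrt K\rfloor$, the two bounds differ by a factor of order $(\log\log K)^2$. In particular, the algorithm satisfies no risk bound with leading constant one and remainder $C_B(\log K)/n$ uniformly in $m$ and $K$, whatever the number of splits.

In the example, the list is a ball around the training estimate. The weights pick the point of this ball nearest to the validation estimate. In high dimension, the two estimates are an almost constant distance apart. If the radius is half that distance, every split returns nearly their midpoint, which is the full-sample estimate.

## 5 Conclusion

Screening and repeated splitting interact, because screening and weighting use complementary halves of the same sample.

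- Without screening, $N$ random splits give a limiting worst-case failure probability of $2/(N+1)$. No choice of $N$ half splits made independently of the data gets below $1/N$.
- With any list size strictly between $1$ and $K$, that probability stays above $1/2$.
- Screening can raise the expected regret above the minimax rate by almost a factor of $\log K$.

These results do not contradict the bound of Yuan and Yang (2005), and the examples differ from their simulations in that every candidate is misspecified. All limits are taken with $K$ fixed. Theorem 3(ii) covers local families only. We have not determined the exact constant in Theorem 2(ii) for finite $N$, or the exact joint dependence on $m$ and $K$ in Theorem 3.

## 6 Appendix

### 6.1 Two lemmas

Let $g_j$ be the projection of $f$ onto model $j$, and put
$$\Delta_j=\|g_j-f\|^2-\min_k\|g_k-f\|^2,\qquad d_{jk}=\|g_j-g_k\|,\qquad \ell_j=(Y-g_j(X))^2.$$
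For a given split, $T_j$ and $V_j$ are the sums of $\ell_j$ over the training and validation halves. In this subsection, $c$ and $C$ depend only on $K,p,B$. Since $\ell_j-\ell_k=(g_k-g_j)(2\epsilon+2f-g_j-g_k)$,
$$E(\ell_j-\ell_k)=\Delta_j-\Delta_k,\qquad 4d_{jk}^2\le \mathrm{Var}(\ell_j-\ell_k)\le Cd_{jk}^2,\qquad E(\ell_j-\ell_k)^4\le Cd_{jk}^2. \tag{3}$$

**Lemma 1.** *For each split there is a random variable $\xi\ge1$, with $P(\xi>x)\le Ce^{-cx}$ for $x\le h$, such that the following hold when $\xi\le cn$.*

*(a) If $T_j-T_k>C(\xi+\log n)$, both criteria rank $k$ ahead of $j$.*

*(b) If $V_j\ge V_k$, then $w_j/w_k\le\exp\{C\xi-c(V_j-V_k)\}$.*

*Moreover, $\|\hat f_j-g_j\|^2=O_P(1/n)$ uniformly over $\mathcal P_K$.*

*Proof.* Let $\eta$ be the largest deviation from its expectation of a half-sample mean of any of the variables $\ell_j$, $(Y-g_j)\varphi_{j,l}$ and $\varphi_{j,l}\varphi_{j,l'}$. Put $\xi=1+h\eta^2$. These variables are uniformly subexponential, so Bernstein's inequality gives the tail bound.

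The variables $(Y-g_j)\varphi_{j,l}$ have mean zero. For small $\eta$, the normal equations therefore give coefficient errors $O(\eta)$. The same argument applies to the whole sample, which proves the last assertion. Expanding squares gives
$$\mathrm{RSS}_j=T_j+O(\xi),\qquad D_j=V_j+O(\xi).$$
Also $T_j/h$ and $V_j/h$ lie in $[1/2,C]$. This proves (a).

The function $x\mapsto\log x+D_j/(hx)$ has zero derivative at $D_j/h$, and $\hat\sigma_j^2-D_j/h=O(\eta+1/n)$. Hence
$$\log w_j=-\tfrac h2\log(V_j/h)-\tfrac h2+O(\xi),$$
which proves (b). ∎

**Lemma 2.** *Let $q_n(X,Y)$ be centered vectors of fixed dimension, with covariance tending to $\Sigma$ and $E|q_n|^4=o(n)$. Their sums over the training and validation halves of the $N$ random splits, divided by $\sqrt h$, converge jointly in law to*
$$(Z_0-Z_r)/\sqrt2\quad\text{and}\quad(Z_0+Z_r)/\sqrt2,\qquad 1\le r\le N,$$
*where $Z_0,\dots,Z_N$ are independent $N(0,\Sigma)$.*

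*Proof.* Code split $r$ by signs $e_{r,i}$ with sum zero, and put $e_{0,i}=1$. For $r\ne s$, $n^{-1}\sum_ie_{r,i}e_{s,i}\to0$ in probability. Conditionally on the splits, apply Lyapunov's theorem to the vectors $n^{-1/2}\sum_ie_{r,i}q_n(X_i,Y_i)$, $0\le r\le N$. ∎

Below, $\zeta_0,\zeta_1,\dots$ denote standard normal variables, independent unless stated otherwise. By exchangeability and symmetry,
$$P(\zeta_0+\zeta_r>0\text{ for }1\le r\le N)=\frac1{N+1},\qquad P\Big(\zeta_0\le\min_{1\le r\le N}|\zeta_r|\Big)=\frac12+\frac1{2(N+1)}. \tag{4}$$

### 6.2 Proof of Theorem 1

For now, allow any positive $t=t_n\to0$ in (2). Models of the same type have the same projection. Their losses are
$$\ell_{(0)}=(X_1+\epsilon)^2,\qquad \ell_{(1)}=((1+t)X_0+\epsilon)^2.$$
Let $A_n$ be the event that, in every split, the sum of $\ell_{(0)}-\ell_{(1)}$ exceeds $n^{1/3}$ on at least one half. We claim that
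$$\mathrm{Reg}\ge2t-O_P(1/n)\quad\text{on }A_n. \tag{5}$$

Call a split regular if $\xi\le n^{1/4}$. The expected fraction of irregular splits is at most $Ce^{-cn^{1/4}}$, whatever $N_n$ is. In a regular split, for large $n$, a model of neither type ranks behind all models of type 1 and is not listed. Since fewer than $m$ models are of type 0, the list contains a model of type 1.

If the training sum exceeds $n^{1/3}$, Lemma 1(a) shows that only type 1 is listed. If the validation sum exceeds $n^{1/3}$, Lemma 1(b) bounds the total weight of type 0 by $Ke^{-cn^{1/3}}$. Thus on $A_n$ the averaged weight outside type 1 is $o_P(1/n)$.

Fits of type 1 are orthogonal to $X_0$, so every convex combination of them has loss at least $(1+t)^2$. A fit of type 0 has loss $1+O_P(1/n)$. This proves (5).

The variable $\ell_{(0)}-\ell_{(1)}$ has mean $-2t-t^2$ and variance tending to $2\,\mathrm{Var}(X_0^2)+8=48/5$. The event $A_n$ holds whenever its sum over the whole sample exceeds $2n^{1/3}$. For $t=a/\sqrt n$, the probability of the latter event tends to
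$$\Phi\big(-2a/\sqrt{48/5}\big)=\Phi\big(-a\sqrt{5/12}\big).\qquad ∎$$

### 6.3 The lower bounds in Theorem 2, and Proposition 1

Put $t=(r_n/\sqrt n)^{1/2}$, so that $r_n=o(t)$ and $\sqrt n\,t\to0$.

*Part (ii).* Use (2) with the models $\{X_0\}$ and $\{X_1,X_k\}$, $2\le k\le K$. By Lemma 2,
$$P(A_n)\to P(\zeta_0+|\zeta_r|>0\text{ for all }r).$$
Now apply (4) and (5).

*Part (i).* Keep the same predictors. Let $f=X_0$ and $\vartheta=(\sqrt n\,t)^{1/2}$, so that $\vartheta\to0$ and eventually $\vartheta\ge n^{-1/8}$. Take the three one-dimensional models spanned by
$$\psi_\pm=X_0+X_1\cos\vartheta\pm X_2\sin\vartheta,\qquad \psi_0=X_0+(1-t)X_1.$$
Add $K-3$ models spanned by further independent predictors; their $\Delta_j$ tend to $1/2$. We have $g_\pm=\psi_\pm/2$ and $g_0=\psi_0/\{1+(1-t)^2\}$. Hence
$$\Delta_0=0,\qquad\Delta_+=\Delta_-=t/2+O(t^2),\qquad d_{+-}=\sin\vartheta.$$

By (3) and Lemma 2, the half-sample sums of $\ell_+-\ell_-$ have standard deviation of order $\sqrt n\,\vartheta$ and are asymptotically centered normal. With $\bar g=(g_++g_-)/2$,
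$$\tfrac12(\ell_++\ell_-)=(Y-\bar g)^2+\tfrac14X_2^2\sin^2\vartheta,\qquad \|g_0-\bar g\|_\infty=O(t+\vartheta^2).$$
So a half-sample sum of $\ell_0-(\ell_++\ell_-)/2$ is
$$O(nt)+O_P\big(\sqrt n(t+\vartheta^2)\big)=o_P(\sqrt n\,\vartheta).$$
With probability tending to one, therefore, the better of the models $\pm$ on each half beats every other model on that half by more than $n^{1/3}$.

By Lemma 1, the winner receives weight $1-o_P(1/n)$. Here the winner is taken on the validation half if $m=K$, and on the training half if $m=1$. By (4), all $N$ winners coincide with probability tending to $2/(N+1)$. On that event,
$$\mathrm{Reg}=t/2+O(t^2)+O_P(1/n),$$
which exceeds $r_n$ except with vanishing probability.

*Proposition 1.* Use the same example. It suffices to treat an arbitrary sequence of deterministic splits. Along a subsequence, their overlaps converge. The proof of Lemma 2 then gives jointly normal $\zeta_0,\dots,\zeta_N$ of unit variance, where $\zeta_0$ is independent of the others but these may be correlated. A union bound given $\zeta_0$ yields
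$$P(\zeta_0+\zeta_r>0\text{ for all }r)\ge E\big(1-N\Phi(-\zeta_0)\big)_+=\frac1{2N}.$$
The event with all signs negative contributes as much. ∎

### 6.4 The upper bounds in Theorem 2

Put $b_n=1$ if $m=K$, and $b_n=\log n$ otherwise. Then $nr_n/b_n^2\to\infty$. Take a sequence of problems along which the upper limit is attained, and define the pseudometric
$$s_{jk}=\sqrt h\,d_{jk}+h|\Delta_j-\Delta_k|.$$
Pass to a subsequence on which a fixed index $*$ has $\Delta_*=0$, and on which
$$s_{jk}/b_n,\qquad n\Delta_j/b_n^2,\qquad d_{jk}^2/(\Delta_j+1/n)$$
all converge in $[0,\infty]$. Constants in $O(\cdot)$ may now depend on the subsequence.

**Step 1: A Gaussian description of the winner.** Put $j$ and $k$ in the same *block* if $s_{jk}=O(b_n)$, and call them *separated* otherwise. Consider the vectors $((T_j-T_k)/s_{jk})$ and $((V_j-V_k)/s_{jk})$, indexed by separated pairs. By (3), the fourth moment of $\sqrt h(\ell_j-\ell_k)/s_{jk}$ is $O(h/s_{jk}^2)=o(n)$. Along a further subsequence, Lemma 2 shows that these vectors converge, jointly over the splits, to
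$$\mu+(Z_0-Z_r)/\sqrt2\quad\text{and}\quad\mu+(Z_0+Z_r)/\sqrt2. \tag{6}$$
Here $\mu_{jk}=\lim h(\Delta_j-\Delta_k)/s_{jk}\in[-1,1]$. By (3), coordinate $(j,k)$ has variance zero exactly when $|\mu_{jk}|=1$. So all coordinates in (6) are almost surely nonzero.

Differences within a block are $O_P(b_n)$. With probability tending to one, each half thus orders the blocks without interleaving them. When $m<K$, both criteria follow the training order of the blocks, by Lemma 1(a). A block meets the list exactly when the blocks ahead of it contain fewer than $m$ models in total.

Let $J_r$ be a listed model with the smallest $V_j$ in split $r$. With probability tending to one, its block is a fixed function of the signs of the separated differences. Hence the blocks of the $J_r$ converge jointly in law to $F(Z_0,Z_r)$, where $F$ depends only on the signs in (6). It uses only the validation signs if $m=K$, and only the training signs if $m=1$.

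A separated model that beats $J_r$ on the training half is listed. Therefore, with probability tending to one,
$$\text{no model separated from }J_r\text{ beats it on both halves.} \tag{7}$$

**Step 2: A bound on the regret.** For separated $j,k$, we have $s_{jk}e^{-c|V_j-V_k|}\to0$ in probability. Within a block, $|\Delta_j-\Delta_k|=O(b_n/n)$. Lemma 1(b) then gives, in split $r$ and with probability tending to one,
$$\sum_jW_j\Delta_j\le\Delta_{J_r}+O_P(b_n/n),\qquad W_{J_r}\ge K^{-1}e^{-C\xi}.$$
Also $\|\hat f_j-f\|^2=\|g_j-f\|^2+O_P(1/n)$ and $\|\hat f_j-\hat f_k\|^2\ge d_{jk}^2/2-O_P(1/n)$. By (1),
$$\mathrm{Reg}\le\max_r\Delta_{J_r}-\kappa_n\max_{r,s}d_{J_rJ_s}^2+O_P(b_n/n), \tag{8}$$
where $\kappa_n>0$ and $1/\kappa_n=O_P(1)$.

**Step 3: Failure requires unanimity.** Call $j$ *live* if its block equals $F(Z_0,Z_1)$ with positive probability. Call it *bad* if $n\Delta_j/b_n^2\to\infty$. If $j$ is live and separated from $k$, then (7) forces $\mu_{jk}<1$. So for live $j$ and all $k$,
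$$\Delta_j-\Delta_k\le O(d_{jk}/\sqrt n+b_n/n). \tag{9}$$

For a live and bad $j$, define its *group* as the set of live $k$ with $d_{jk}^2=O(\Delta_j)$. Applying (9) in both directions gives, for such $k$,
$$s_{jk}=O(\sqrt{n\Delta_j}+b_n)=o(n\Delta_j). \tag{10}$$
In particular $\Delta_k/\Delta_j\to1$. By the triangle inequality, the groups partition the live and bad models. Each group is a union of blocks.

With probability tending to one, all $J_r$ are live. Let $j$ be the one with the largest $\Delta_j$. If $j$ is not bad, (8) bounds the regret by $O_P(b_n^2/n)$. If $j$ is bad and some $J_s$ lies outside its group, then $d_{jJ_s}^2/\Delta_j\to\infty$, and (8) gives the same bound. Consequently,
$$\limsup P(\mathrm{Reg}>r_n)\le\sum_{\mathcal G}q_{\mathcal G},\qquad q_{\mathcal G}=P\big(F(Z_0,Z_r)\in\mathcal G\text{ for all }r\big), \tag{11}$$
where the sum is over the groups.

Fix a group $\mathcal G$ and $j\in\mathcal G$. Then $j$ is separated from $*$, and $0\le\mu_{j*}<1$. By (10), the coordinates $(k,*)$ in (6) coincide for all $k\in\mathcal G$. Let $\zeta_r$ be coordinate $(j,*)$ of $Z_r$, scaled to unit variance. By (7), almost surely,
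$$F(Z_0,Z_r)\in\mathcal G\ \Longrightarrow\ \zeta_0\le|\zeta_r|. \tag{12}$$
If $m=K$, the conclusion strengthens to $\zeta_0+\zeta_r\le0$. If $m=1$, it strengthens to $\zeta_0-\zeta_r\le0$.

**Step 4: Part (i).** We use Theorem 1.2 of Isaksson and Mossel (2012). It states that if $G_1,\dots,G_N$ are jointly normal standard vectors with $\mathrm{Cov}(G_r,G_s)=\varrho I$ for $r\ne s$, where $0\le\varrho\le1$, then $P(G_r\in A_r\text{ for all }r)$ is at most its value for parallel half-spaces $\{x_1\le c_r\}$ of the same Gaussian measures.

For $m\in\{1,K\}$, the event $F(Z_0,Z_r)\in\mathcal G$ has the form $G_r\in A_{\mathcal G}$, with $\varrho=1/2$. The sets $A_{\mathcal G}$ are disjoint. By the strengthened forms of (12), their measures satisfy $p_{\mathcal G}\le1/2$.

For scalar $G_r$ with correlation $1/2$, put $\Pi(x)=P(\max_rG_r\le\Phi^{-1}(x))$. Then $q_{\mathcal G}\le\Pi(p_{\mathcal G})$. If $N=1$, then $\Pi(x)=x$. Otherwise, conditioning on $G_1$ gives
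$$\Pi'(x)=N\,P\Big(\max_{r\ge2}(G_r-G_1/2)\le\Phi^{-1}(x)/2\Big),$$
which increases in $x$. So $\Pi$ is convex, with $\Pi(0)=0$ and $\Pi(1/2)=1/(N+1)$ by (4). It follows that
$$\sum_{\mathcal G}q_{\mathcal G}\le\sum_{\mathcal G}\frac{2p_{\mathcal G}}{N+1}\le\frac2{N+1}.$$

**Step 5: Part (ii).** By (4) and (12), each $q_{\mathcal G}$ is at most $1/2+1/(2N+2)$. We show that all groups but one contribute little.

Let $M\le K^2$ be the number of nondegenerate coordinates in (6). We may assume $M\ge1$, since otherwise there are no groups. After a linear reparametrization, the $Z_r$ are standard normal in $\mathbb R^M$. Then $F$ depends on the signs of $\nu_i+\langle e_i,Z_0\pm Z_r\rangle$, $i\le M$, for numbers $\nu_i$ and unit vectors $e_i$. For $x\ge1$, let
$$Q=\{z:|\langle e_i,z\rangle|\le x\text{ for all }i\},\qquad A=\{z:|\nu_i\pm\langle e_i,z\rangle|>x\text{ for all }i\text{ and both signs}\}.$$
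For $z\in A$, the value $F(z_0,z)$ is the same for all $z_0\in Q$.

Put $L=8Mx$. A union bound gives $P(LZ_1\notin A)\le1/4$, and Markov's inequality gives $P(|LZ_1|>2L\sqrt M)\le1/4$. The density of $Z_1$ at $z$ is at least $e^{-|z|^2/2}$ times that of $LZ_1$. Hence
$$P(Z_1\in A)\ge\tfrac12e^{-2L^2M}\ge\gamma:=\tfrac12e^{-128K^6x^2}.$$

There is therefore one block that equals $F(z_0,Z_1)$ with probability at least $\gamma/K$ for every $z_0\in Q$. Given $Z_0$, the splits are independent. So the groups that do not contain this block contribute to (11) at most
$$P(Z_0\notin Q)+(1-\gamma/K)^{N-1}\le2K^2e^{-x^2/2}+(1-\gamma/K)^{N-1}.$$
Define $\varepsilon_K(N)$ as $1/(2N+2)$ plus the infimum of the right side over $x\ge1$. It tends to zero as $N\to\infty$. ∎

### 6.5 The limit of a local family

Put $a_j=E(f\tilde v_j)-\|v_j\|^2/2$, let $*$ maximize $a_j$, and put $\beta=1/(1+\|f\|^2)$. Choose Euclidean vectors $\theta_j$ with $\langle\theta_j,\theta_k\rangle=E\{(1+f^2)v_jv_k\}$. They are distinct, and
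$$|\theta_j-\theta_k|^2\le(1+B^2)\|v_j-v_k\|^2.$$

By Lemma 2 and the law of large numbers, the sums of $\{Y^2-(Y-u_j)^2\}/2$ over the two halves of split $r$ converge to
$$a_j+\langle\theta_j,U\rangle\quad\text{and}\quad a_j+\langle\theta_j,V\rangle.$$
Here $U=(Z_0-Z_r)/\sqrt2$ and $V=(Z_0+Z_r)/\sqrt2$, and the $Z_r$ are independent standard normal vectors.

The differences between models in $\mathrm{RSS}_j$ and $D_j$ are $O_P(1)$. The derivatives of $\log w_j$ with respect to these two quantities tend to $0$ and $-\beta/2$, respectively. Ties have limiting probability zero. So, in the limit, the list consists of the $m$ largest values of $a_j+\langle\theta_j,U\rangle$, and on the list
$$W_j\propto\exp\{\beta(a_j+\langle\theta_j,V\rangle)\}.$$

We also have $h(\|u_j-f\|^2-\|f\|^2)\to-2a_j$ and $h\|u_j-u_k\|^2\to\|v_j-v_k\|^2$. By (1), $h\,\mathrm{Reg}$ is bounded and converges in law, so $\mathcal R(m,N)$ exists.

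Draw $J$ and $J'$ independently from the limiting weights of two different splits. Define
$$\rho^2=\tfrac12E\|v_J-v_{J'}\|^2=E\|v_J-E(v_J\mid Z_0)\|^2.$$
Expand the last term of (1) over pairs of splits. In the limit, two different splits contribute $\rho^2$ in expectation. A split paired with itself contributes between $0$ and $\rho^2$, since further conditioning reduces the mean variance. Therefore
$$2E(a_*-a_J)-\rho^2\ \le\ \mathcal R(m,N)\ \le\ 2E(a_*-a_J)-(1-1/N)\rho^2. \tag{13}$$

### 6.6 Proof of Theorem 3(i)

**The construction.** Let $d$ be the largest integer with $(3\sqrt d)^d\le m$. As $m\to\infty$,
$$d\sim2\log m/\log\log m,\qquad m^{1/d}\sim3\sqrt d.$$
Put $R=\sqrt{d/2}$. Choose $\eta$ so that $m\eta^d$ is the volume of a ball of radius $R$ in $\mathbb R^d$. By Stirling's formula, $\eta\sqrt d\to\sqrt{\pi e}/3$. So $1/2\le\eta\sqrt d\le1$ for large $m$.

Comparing volumes, any closed ball of radius $s\ge1/2$ contains between
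$$m\Big(\frac{s-1/2}R\Big)^d\quad\text{and}\quad m\Big(\frac{s+1/2}R\Big)^d \tag{14}$$
points of $\eta\mathbb Z^d$. Comparing a sum with an integral gives, for every $y$,
$$\sum_{x\in\eta\mathbb Z^d}e^{-d|x-y|^2/2}\le(1+2\sqrt{2\pi})^d\le e^{2d}. \tag{15}$$
Index the models by a set $\Lambda$ of $K$ lattice points nearest to the origin. Since $5^dm\le m^2\le K$, (14) shows that $\Lambda$ contains all lattice points of norm at most $3\sqrt d$.

Let $X$ be uniform on $[0,1]$ and $f=B\,1_{[0,B^{-2}]}$, so that $\beta=1/2$. Take bounded orthogonal functions $\phi_1,\dots,\phi_d$, supported on $[0,B^{-2}]$, with mean zero and $\|\phi_i\|^2=1/(1+B^2)$. Put $v_x=4d\sum_ix_i\phi_i$. Let $\tilde v_x$ be the multiple of $f$ that makes $a_x=-2d|x|^2$.

We may take $\theta_x=4dx$. The limiting list then consists of the $m$ points of $\Lambda$ nearest to $U$, with weights proportional to $e^{-d|x-V|^2}$.

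**The output is close to the midpoint.** Let $\bar Z=(U+V)/2=Z_0/\sqrt2$. We claim that, for an absolute constant $C_1$,
$$E|J-\bar Z|^2\le C_1. \tag{16}$$

Put $L=|V-U|$. Since $L^2$ has mean $4R^2=2d$ and variance $8d$, we have $E(L-2R)^2\le4$. The event
$$|U|\le2\sqrt d,\qquad 3R/2\le L\le3R$$
fails with probability at most $Ce^{-cd}$. By (14), we always have $|J-U|\le|U|+R+1/2$. So the complement of this event contributes $o(1)$ to (16), and we work on the event.

Let $s$ be the distance from $U$ to its $m$th nearest lattice point. By (14), $|s-R|\le1/2$. All lattice points within distance $s$ of $U$ thus belong to $\Lambda$. Put $e=(V-U)/L$ and $y=U+se$. Then
$$|y-\bar Z|\le\tfrac12+\tfrac12|L-2R|. \tag{17}$$
For $x=y+z$,
$$|x-U|^2-s^2=|z|^2+2s\langle z,e\rangle,\qquad \chi(x):=|x-V|^2-|y-V|^2=|z|^2-2(L-s)\langle z,e\rangle .$$
By the first identity, every listed $x$ has $\langle z,e\rangle\le0$. Hence $\chi(x)\ge|x-y|^2$ on the list.

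We next find a listed point with bounded $\chi$. Round the coordinates of $y-3e/\sqrt d$, independently and without bias, to adjacent multiples of $\eta$. The rounding error has norm at most 1, and its component along $e$ has variance at most $1/(4d)$. So for large $d$, some outcome $x_0=y+z_0$ satisfies
$$|z_0|^2\le2,\qquad -4/\sqrt d\le\langle z_0,e\rangle\le-2/\sqrt d.$$
This point is listed, because $2-4s/\sqrt d<0$. Also $\chi(x_0)\le2+24R/\sqrt d\le19$.

The weights are proportional to $e^{-d\chi(x)}$, so $W_x\le\exp(19d-d|x-y|^2)$. By (15),
$$\sum_xW_xe^{d|x-y|^2/2}\le e^{21d}.$$
Jensen's inequality gives $\sum_xW_x|x-y|^2\le42$. Together with (17), this proves (16).

**The regret.** Since $E|\bar Z|^2=d/2$, (16) gives $E|J|^2\ge d/4-C_1$. Since $\bar Z$ is a function of $Z_0$, it also gives $\rho^2\le16C_1d^2/(1+B^2)$. Now $a_*=0$, and (13) yields
$$\mathcal R(m,N)\ge d^2-4C_1d-\frac{16C_1d^2}{1+B^2}\ge\frac{d^2}2$$
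for $B\ge8\sqrt{C_1}$ and large $m$. This implies the stated lower bound.

Without screening, let $b$ be the distance from $V$ to $\Lambda$. Then $b\le1/2$ when $|V|\le2\sqrt d$, and $b\le|V|$ always. So $Eb^2\le1$ for large $d$. We have $W_x\le\exp(db^2-d|x-V|^2)$, and (15) with Jensen's inequality gives $E|J-V|^2\le6$. Hence
$$E|J|^2\le2d+12,\qquad E|J-E(J\mid Z_0)|^2\ge d/4-6.$$
For $N\ge2$, (13) gives
$$\mathcal R(K,N)\le4d(2d+12)-\frac{8d^2(d/4-6)}{1+B^2},$$
which is negative for $m\ge m_0(B)$. ∎

### 6.7 Proof of Theorem 3(ii)

Here $C$ depends only on $B$, and $\|\cdot\|_q$ is the $L_q$ norm of a random variable or vector. Write $S=Z_0$ and $Z=Z_1$. The variables $U,V,J$ belong to the first split, and $U',V',J'$ to the second. Put
$$l=\log(2m),\qquad \lambda=\rho\sqrt{\log K}+l,\qquad \Psi(U,V)=\frac1\beta\log\sum_{j\in\Gamma_s}e^{\beta(a_j+\langle\theta_j,V\rangle)}.$$

**Step 1: $\Psi$ is nearly affine in $Z$.** Let
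$$\omega=\Psi-a_J-\langle\theta_J,V\rangle=\beta^{-1}\log(1/W_J)\ge0.$$
Since $P(W_J\le x)\le mx$, we have $\|\omega\|_2\le Cl$. For every $k$,
$$a_k-a_J\le\omega+\max\{\langle\theta_J-\theta_k,U\rangle,\langle\theta_J-\theta_k,V\rangle\}. \tag{18}$$
Indeed, an unlisted $k$ has a smaller training score than $J$, and a listed $k$ has validation score at most $\Psi$.

The vector $\theta_J-\theta_{J'}$ has $L_2$ norm at most $C\rho$, and it has at most $K^2$ possible directions. The largest absolute value among $K^2$ standard normal variables has $L_4$ norm at most $C\sqrt{\log K}$. By Hölder's inequality,
$$\|\langle\theta_J-\theta_{J'},\Xi\rangle\|_{4/3}\le C\lambda\qquad\text{for }\Xi\in\{U,V,U',V'\}. \tag{19}$$
Apply (18) with $k=J'$, and again with the splits interchanged. This gives $\|a_J-a_{J'}\|_{4/3}\le C\lambda$, and therefore
$$\|\Psi-a_{J'}-\langle\theta_{J'},V\rangle\|_{4/3}\le C\lambda.$$
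Given $S$, the index $J'$ is independent of $Z$. Taking the conditional expectation given $(S,Z)$, we obtain
$$\Psi=\alpha(S)+\langle G(S),Z\rangle/\sqrt2+\mathcal E,\qquad\|\mathcal E\|_{4/3}\le C\lambda, \tag{20}$$
for some function $\alpha$, where $G(S)=E(\theta_J\mid S)$.

**Step 2: $\theta_J$ is close to its mean.** Define $H(s)=\sqrt2\,E(\Psi Z\mid S=s)$. Write this as an integral over $u$, using $z=s-\sqrt2u$ and $v=\sqrt2s-u$. The function $\Psi$ has linear growth and is smooth in $v$, with bounded gradient $\sum_jW_j\theta_j$. We may therefore differentiate in $s$ under the integral, without differentiating the list. The result is
$$\nabla H(S)=2E(Z\theta_J^{\top}\mid S)-\sqrt2\,E\{\Psi\,(ZZ^\top-I)\mid S\}. \tag{21}$$
By (20), $\Psi$ can be replaced by $\mathcal E$ in the last term, and $H-G=\sqrt2\,E(\mathcal EZ\mid S)$.

Give matrices the Frobenius norm. By Bessel's inequality, the first term of (21) has $L_2$ norm at most $2\|\theta_J-G\|_2\le C\rho$. For unit vectors $e$ and matrices $A$ of unit norm, the variables $\langle e,Z\rangle$ and $Z^\top AZ-\mathrm{tr}A$ have $L_4$ norms bounded by an absolute constant. Duality and Hölder's inequality, conditionally on $S$, then give
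$$\|H-G\|_{4/3}+\|\nabla H\|_{4/3}\le C\lambda.$$

Pisier (1986, Theorem 2.2) proved that, for smooth $H$, convex $\varphi$ and an independent copy $\tilde S$ of the standard normal vector $S$,
$$E\varphi(H(S)-EH)\le E\varphi\big(\tfrac\pi2\nabla H(S)\tilde S\big).$$
With $\varphi=|\cdot|^{4/3}$ and Jensen's inequality in $\tilde S$, this gives $\|H-EH\|_{4/3}\le\frac\pi2\|\nabla H\|_{4/3}$. Writing $\bar\theta=E\theta_J$, we conclude that
$$\|\theta_J-\bar\theta\|_{4/3}\le C\lambda. \tag{22}$$

**Step 3: The mean excess loss.** Given $U$, the vector $\theta_J-\bar\theta$ has at most $m$ possible directions, and $V$ is independent of $U$. By (22) and Hölder's inequality,
$$E|\langle\theta_J-\bar\theta,V\rangle|\le C\lambda\sqrt l.$$
The pairs $(J',U)$ and $(J',V)$ have the same law. By (19), the same bound therefore holds with $U$ in place of $V$. So the variable
$$\Omega=\omega+|\theta_J-\bar\theta|+|\langle\theta_J-\bar\theta,U\rangle|+|\langle\theta_J-\bar\theta,V\rangle|$$
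has mean at most $C\lambda\sqrt l$. By (18), for every $k$,
$$a_k-a_J\le\Omega+\max\{\langle\bar\theta-\theta_k,U\rangle,\langle\bar\theta-\theta_k,V\rangle\}. \tag{23}$$

For $k=*$, the maximum is nonpositive with probability at least $1/4$. Also $\Omega\le8E\Omega$ with probability at least $7/8$. Fix an outcome in both events, and let $k$ now denote the value of $J$ there. This nonrandom index satisfies
$$a_*-a_k\le8E\Omega,\qquad|\theta_k-\bar\theta|\le8E\Omega.$$
Taking expectations in (23) for this $k$ gives $E(a_k-a_J)\le9E\Omega$. Hence $E(a_*-a_J)\le17E\Omega\le C\lambda\sqrt l$.

Finally, (13) with $N\ge2$ yields
$$\mathcal R(m,N)\le C\rho\sqrt{l\log K}+Cl^{3/2}-\rho^2/2\le C\,l\log K,$$
where we maximized over $\rho$ and used $l\le2\log K$. ∎

## References

[1] Audibert, J.-Y. (2007) Progressive mixture rules are deviation suboptimal, *Advances in Neural Information Processing Systems*, 20.

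[2] Borell, C. (1985) Geometric bounds on the Ornstein–Uhlenbeck velocity process, *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, 70, 1-13.

[3] Bühlmann, P. and Yu, B. (2002) Analyzing bagging, *Annals of Statistics*, 30, 927-961.

[4] Dai, D., Rigollet, P. and Zhang, T. (2012) Deviation optimal learning using greedy Q-aggregation, *Annals of Statistics*, 40, 1878-1905.

[5] Gaïffas, S. and Lecué, G. (2011) Hyper-sparse optimal aggregation, *Journal of Machine Learning Research*, 12, 1813-1833.

[6] Høgsgaard, M.M., Rebeschini, P. and Wegel, T. (2026a) Aggregation with exponential weights is optimal in expectation, arXiv:2607.02247.

[7] Høgsgaard, M.M., Rebeschini, P. and Wegel, T. (2026b) Reconciling universal and uniform learning with Q-aggregation, arXiv:2609.05041.

[8] Isaksson, M. and Mossel, E. (2012) Maximally stable Gaussian partitions with discrete applications, *Israel Journal of Mathematics*, 189, 347-396; arXiv:0903.3362.

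[9] Juditsky, A., Rigollet, P. and Tsybakov, A.B. (2008) Learning by mirror averaging, *Annals of Statistics*, 36, 2183-2206.

[10] Lecué, G. and Mendelson, S. (2009) Aggregation via empirical risk minimization, *Probability Theory and Related Fields*, 145, 591-613.

[11] Lecué, G. and Mendelson, S. (2013) On the optimality of the aggregate with exponential weights for low temperatures, *Bernoulli*, 19, 646-675.

[12] Lecué, G. and Rigollet, P. (2014) Optimal learning with Q-aggregation, *Annals of Statistics*, 42, 211-224.

[13] Maillard, G. (2020) *Hold-out and Aggregated Hold-out*, Ph.D. thesis, Université Paris-Saclay.

[14] Maillard, G., Arlot, S. and Lerasle, M. (2021) Aggregated hold-out, *Journal of Machine Learning Research*, 22; arXiv:1909.04890.

[15] Pisier, G. (1986) Probabilistic methods in the geometry of Banach spaces. In *Probability and Analysis*, Lecture Notes in Mathematics, 1206, Springer, 167-241.

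[16] Rigollet, P. and Tsybakov, A.B. (2007) Linear and convex aggregation of density estimators, *Mathematical Methods of Statistics*, 16, 260-280.

[17] Tsybakov, A.B. (2003) Optimal rates of aggregation. In *Learning Theory and Kernel Machines*, Springer, 303-313.

[18] Yang, Y. (2001) Adaptive regression by mixing, *Journal of the American Statistical Association*, 96, 574-588.

[19] Yang, Y. (2003) Regression with multiple candidate models: selecting or mixing? *Statistica Sinica*, 13, 783-809.

[20] Yuan, Z. and Yang, Y. (2005) Combining linear regression models: when and how? *Journal of the American Statistical Association*, 100, 1202-1214.
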